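\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\R}{\mathcal R}
\newcommand{\Act}{\mathcal A}
\newcommand{\eH}{\varepsilon_H}

\title{Contrast-Independent Fully Explicit Coarse Schemes\\ for Time-Dependent Multiscale Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrast-robust coarse methods for parabolic problems treat the high-permeability part of the medium implicitly. In this work, we prove that this implicit part can be removed. We consider the diffusion equation with zero Dirichlet data on a union of $N$ cubes of side $H$ inside the unit cube of $\mathbb R^d$, $d\ge2$. The coefficient is any bounded measurable symmetric tensor with $\kappa\succeq I$. We show that there is a two-point flux scheme with one unknown per cube, nonnegative transmissibilities and $O(N)$ connections, for which the explicit Euler method is monotone when $\Delta t\le cH^2\log(1/H)$. Its $L^2$ error is $O(H\sqrt{\log(1/H)})$, in the space-time norm for $L^2$ sources and at each positive time for $L^2$ initial data. The constants depend only on $d$, and not on the contrast, the anisotropy or the number of channels. The rate is optimal for piecewise constants up to the logarithmic factor. Connections may join distant cells, and we show that this cannot be avoided. The result is an existence theorem, and we do not estimate the offline cost of the construction.
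\end{abstract}

\section{Introduction}
Flow in fractured rock and heat conduction in composites are governed by coefficients that vary on many scales and over many orders of magnitude. Fine scales make a resolved simulation large, and highly conductive channels make it stiff. The stiffness usually survives coarsening, since a channel carries heat across many coarse cells in a very short time.

Multiscale model reduction addresses the first difficulty. Examples are the multiscale finite element method and its generalization \cite{HW,EGH}, the localized orthogonal decomposition \cite{MP}, constraint energy minimization \cite{CEM} and nonlocal multicontinuum (NLMC) upscaling \cite{NLMC}. The contrast-robust versions use more basis functions as the number of channels grows, and their coarse matrices need not satisfy a maximum principle. Monotonicity is delicate even for constant tensors, where no fixed stencil suffices \cite{MW}. Nonnegative stencils adapted to a smooth tensor are given in \cite{FM}. Nonnegative upscaled conductivities on planar triangulations adapted to the medium are given in \cite{DDO}.

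Partially explicit schemes \cite{CELV,LW,CJLW} address the second difficulty. They split the multiscale space, and treat one subspace implicitly and the other explicitly. With a suitable splitting, the time step does not depend on the contrast. Wang, Li and Leung \cite{WLL} recently brought this idea to preconditioning. They assume that the high-permeability components of each coarse cell satisfy uniform Poincar\'e inequalities, and show that these components alone give a robust coarse space when $\Delta t\sim H^2$. In all of these methods a global system is solved at each time step. It is natural to ask how small this system can be made, and what can be done when the medium has no identifiable components.

In this paper, we study this question for coarse simulation of
\begin{equation}\label{eq:model}
\partial_tu-\nabla\cdot(\kappa\nabla u)=f
\end{equation}
with zero Dirichlet data on a union of $N$ cubes of side $H$. We assume only that $\kappa$ is a bounded measurable symmetric tensor with $\kappa\succeq I$. Put $\eH=H\sqrt{\log(1/H)}$. Our main result, Theorem~\ref{thm:main}, says that no global system is needed if one is content with $L^2$ accuracy $O(\eH)$. There is a linear, symmetric, monotone two-point flux scheme on the given grid that attains this accuracy, can be advanced explicitly with $\Delta t\sim\eH^2$, and costs $O(N)$ operations per step. Thus every such medium has a scheme with the cost and the time step of the five-point scheme for the heat equation, and nearly the best accuracy that piecewise constants allow. The price is that connections need not join neighbors. If the piecewise constants are replaced by nonnegative global basis functions and more connections are allowed, the stationary error improves to $O(\eH^2)$ with the same sign structure (Theorem~\ref{thm:second}).

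Our construction has to avoid two errors of order one. The first arises when a whole cell is tied to a single unknown, which short-circuits the cell. We first replace the diffusion operator by a jump operator, at a cost of $O(\eH^2)$. An entropy estimate then shows that the jump kernel already contains the short circuits that we need, so they can be split off exactly. The result is a relaxed energy minimization of the kind used in \cite{CEM,WLL}, whose coarse matrix is a dense M-matrix. The second error arises in making this matrix sparse, because the spectral sparsification theorem of \cite{BSS} gives only a constant relative error with $O(N)$ connections. We use updates that are unbiased for the inverse matrix, and bound the error by the trace of the inverse.

Several of the tools are borrowed. The control of heat kernels by entropy goes back to Nash \cite{Nash}; see \cite{BDKY} for disordered media. Splitting a product kernel off a Markov kernel is the technique of \cite{Num}. One rounding step uses the theorem of Marcus, Spielman and Srivastava \cite{MSS}. The barrier method is from \cite{BSS}, and a version in which a trace replaces the dimension is in \cite{CNW}. Edge updates that are unbiased for the inverse appear in \cite{LS,BG}. The closest of these results is that of Li and Schild \cite{LS}, who preserve the inverse Laplacian form on a $k$-dimensional subspace to relative error $\epsilon$ by a graph minor with $O(\epsilon^{-2}k\log k)$ edges.

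The paper is organized as follows. In Sec.~\ref{sec:pre}, we describe the problem and the scheme. In Sec.~\ref{sec:coarse}, we construct a dense coarse operator, and in Sec.~\ref{sec:sparse} we make it sparse. In Sec.~\ref{sec:scheme}, we prove the main theorems and the lower bounds.

\section{Preliminary}\label{sec:pre}
\subsection{The model problem}\label{sec:model}
Let $d\ge2$ and $0<H\le1/2$. Let $\Omega\subset(0,1)^d$ be the interior of the union of a set $\mathcal T^H$ of $N$ closed grid cubes of side $H$, called cells. The coefficient $\kappa\in L^\infty(\Omega;\mathbb R^{d\times d})$ is symmetric and satisfies $\kappa\succeq I$ almost everywhere. No estimate below depends on its upper bound. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $d$, and $X\simeq Y$ if both $X\lesssim Y$ and $Y\lesssim X$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$, and $\|\cdot\|$ also denotes the operator norm.

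Let $A$ be the self-adjoint operator of the form $\int_\Omega\kappa\nabla u\cdot\nabla v$ on $H_0^1(\Omega)$, and let $G=A^{-1}$. By Friedrichs' inequality, $A\succeq I$. The semigroup $e^{-tA}$ has a symmetric kernel $p_t(x,y)$, continuous in the interior, with
\begin{equation}\label{eq:nash}
0\le p_t(x,y)\lesssim t^{-d/2},\qquad \int_\Omega p_t(x,y)\,dy\le1 .
\end{equation}
This is Nash's bound, whose proof uses only the lower bound on $\kappa$ \cite{Nash}, \cite[Chapter 2]{Dav}.

Let $V_H$ be the space of piecewise constants and $\Pi$ the orthogonal projection onto it. We write $c_K$ for the value of $c\in V_H$ on $K$, $\bar u_K$ for the mean of $u$ on $K$, and $\chi_K$ for the characteristic function. We have $\|u-\Pi u\|\le H\|\nabla u\|$ for $u\in H^1(\Omega)$.

\subsection{The fully discretized scheme}
A symmetric operator $B$ on $V_H$ is a \emph{network operator} if
\begin{equation}\label{eq:network}
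(c,Bc)=\sum_{\{K,K'\}}T_{KK'}(c_K-c_{K'})^2+\sum_KT_{K0}\,c_K^2,\qquad T_{KK'}\ge0,\quad T_{K0}\ge0 .
\end{equation}
Each nonzero transmissibility is a \emph{connection}. The index $0$ stands for the Dirichlet boundary, and we put $c_0=0$.

Let $t_n=n\Delta t$, and let $f^n$ be the average of $f$ over $(t_n,t_{n+1})$. The explicit scheme is $U^0=\Pi u_0$ and $U^{n+1}=(I-\Delta tB)U^n+\Delta t\,\Pi f^n$, that is,
\begin{equation}\label{eq:scheme}
|K|\frac{U_K^{n+1}-U_K^n}{\Delta t}=\sum_{K'}T_{KK'}(U^n_{K'}-U^n_K)-T_{K0}U^n_K+\int_Kf^n .
\end{equation}
We call it \emph{monotone} if $\Delta t\,(T_{K0}+\sum_{K'}T_{KK'})\le|K|$ for all $K$. In that case $I-\Delta tB$ has nonnegative entries and row sums at most one, so the discrete maximum principle holds. The scheme is monotone whenever $\Delta t\|B\|\le1$.

We will use the following standard criterion. A \emph{contraction} is a $1$-Lipschitz real function $g$ with $g(0)=0$.

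\begin{lem}\label{lem:markov}
If $B$ is symmetric and $(g(c),Bg(c))\le(c,Bc)$ for all $c\in V_H$ and all contractions $g$, then $B$ is a network operator.
\end{lem}
\begin{proof}
The identity in \eqref{eq:network} holds with $T_{KK'}=-(\chi_K,B\chi_{K'})$ and $T_{K0}=(\chi_K,B1)$. Taking $g=|\cdot|$ and $c=\chi_K-\chi_{K'}$ gives $T_{KK'}\ge0$. Taking $g=\min(\cdot,1)$ and $c=1+s\chi_K$ with $s\downarrow0$ gives $T_{K0}\ge0$.
\end{proof}

\section{The construction of the coarse operator}\label{sec:coarse}
\subsection{A nonlocal form}
Let $\sigma=C_*\eH^2$, where $C_*\ge2$ depends only on $d$ and is fixed in Lemma~\ref{lem:theta}. Then $H^2\le\sigma\lesssim1$. Define
\[
P=\frac1\sigma\int_\sigma^{2\sigma}e^{-tA}\,dt,\qquad Q=I-P^2,\qquad \Q(u)=(u,Qu),\qquad G_\sigma=3\sigma Q^{-1}.
\]
Let $p$ and $p^{(2)}$ be the kernels of $P$ and $P^2$. By symmetry of the kernels,
\begin{align}
(u,(I-P)u)&=\tfrac12\iint p(x,y)\,|u(x)-u(y)|^2+\int(1-P1)|u|^2,\label{eq:P}\\
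\Q(u)&=\tfrac12\iint p^{(2)}(x,y)\,|u(x)-u(y)|^2+\int(1-P^21)|u|^2.\label{eq:Q}
\end{align}
All weights here are nonnegative. Since $0\preceq P\preceq I$, we also have $(u,(I-P)u)\le\Q(u)\le\|u\|^2$.

\begin{lem}\label{lem:Q}
For all $u\in L^2(\Omega)$ and $K\in\mathcal T^H$,
\[
\|G_\sigma-G\|\lesssim\sigma,\qquad \|u-\Pi u\|^2+\Q(\Pi u)\lesssim\Q(u),\qquad (\chi_K,Q^{-1}\chi_K)\lesssim|K| .
\]
\end{lem}
\begin{proof}
We have $P=\varphi(\sigma A)$ with $\varphi(s)=\int_1^2e^{-ts}\,dt$. Moreover $1-\varphi(s)^2\simeq\min(s,1)$, and $1-\varphi(s)^2=3s+O(s^2)$ as $s\to0$. Hence $3/(1-\varphi(s)^2)-1/s$ is bounded on $(0,\infty)$, which is the first estimate.

Write $u=u_1+u_2$, where $u_1$ is the spectral part with $\sigma A\le1$. Then
\[
\|u-\Pi u\|\le H\|\nabla u_1\|+\|u_2\|\lesssim\Q(u)^{1/2}.
\]
Together with $\Q(\Pi u)\le2\Q(u)+2\|u-\Pi u\|^2$, this gives the second estimate.

By \eqref{eq:nash} and $A\succeq I$, the quantity $|K|^{-1}(\chi_K,e^{-tA}\chi_K)$ is at most $1$ for $t\le H^2$, at most $CH^dt^{-d/2}$ for $H^2\le t\le1$, and at most $CH^de^{-t}$ for $t\ge1$. Integrating in $t$ and using $d\ge2$, we obtain $(\chi_K,G\chi_K)\lesssim\eH^2|K|$. The third estimate now follows from the first.
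\end{proof}

\subsection{The auxiliary functions}
For each cell $K$, we define an auxiliary function $\theta_K$ on $\Omega$ as the lower quartile of the kernel on $K$:
\[
\theta_K(y)=\max\Big\{\theta\ge0:\ |\{x\in K:\ p(x,y)\ge\theta\}|\ge\tfrac34|K|\Big\},\qquad \mu_K=\int_\Omega\theta_K .
\]
The function $\theta_K$ is measurable by Fubini's theorem.

\begin{lem}\label{lem:theta}
If $C_*$ is sufficiently large, depending only on $d$, then for all $y,y'\in\Omega$,
\begin{align}
|K|\,\theta_K(y)&\le\tfrac43\int_Kp(x,y)\,dx,\label{eq:th1}\\
\tfrac12\sum_K|K|\,\theta_K(y)\theta_K(y')&\le p^{(2)}(y,y'),\label{eq:th2}\\
\sum_K|K|\,\theta_K(y)&\ge P1(y)-\tfrac12 .\label{eq:th3}
\end{align}
In particular, $\mu_K\le4/3$.
\end{lem}
\begin{proof}
The definition gives \eqref{eq:th1}. The sets $\{p(\cdot,y)\ge\theta_K(y)\}$ and $\{p(\cdot,y')\ge\theta_K(y')\}$ share at least half of $K$. Since $p^{(2)}(y,y')=\sum_K\int_Kp(x,y)p(x,y')\,dx$, this gives \eqref{eq:th2}.

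To prove \eqref{eq:th3}, fix $y$, put $v(t)=p_t(\cdot,y)$, and consider the entropy
\[
E(t)=\int_\Omega\big((1+v)\log(1+v)-v\big)\ge0 .
\]
Testing the equation for $v$ with $\log(1+v)\in H_0^1(\Omega)$ gives
\[
-E'(t)=\int\frac{\kappa\nabla v\cdot\nabla v}{1+v}\ge\int\frac{|\nabla v|^2}{1+v}.
\]
By \eqref{eq:nash} and $\sigma\ge H^2$,
\[
E(\sigma)\le\int v(\sigma)\log(1+v(\sigma))\le C_1\log(1/H),
\]
where $C_1$ depends only on $d$ and not on $C_*$. Let $w=(1+p(\cdot,y))^{1/2}$. Since $(\xi,s)\mapsto|\xi|^2/(1+s)$ is convex,
\[
4\|\nabla w\|^2\le\frac1\sigma\int_\sigma^{2\sigma}\!\!\int_\Omega\frac{|\nabla v|^2}{1+v}\le\frac{C_1\log(1/H)}{\sigma}=\frac{C_1}{C_*H^2}.
\]
We choose $C_*$ so that this implies $\|w-\Pi w\|\le1/20$.

Let $w^*\in V_H$ have the values $w_K^*=(1+\theta_K(y))^{1/2}$. Each of the inequalities $w\ge w_K^*$ and $w\le w_K^*$ holds on at least a quarter of $K$. Hence $|w-\bar w_K|\ge|w_K^*-\bar w_K|$ on at least a quarter of $K$. It follows that $\|w^*-\Pi w\|\le2\|w-\Pi w\|$, and so $\|w-w^*\|\le3/20$. Since $\|w\|^2=|\Omega|+P1(y)\le2$,
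\[
|\Omega|+\sum_K|K|\theta_K(y)=\|w^*\|^2\ge\|w\|^2-2\|w\|\,\|w-w^*\|\ge|\Omega|+P1(y)-\tfrac12 .\qedhere
\]
\end{proof}

The mass $\mu_K$ may be small, for instance if $K$ is crossed by many channels that lead to different places. We call $K$ \emph{active} if $\mu_K\ge1/8$, and denote the set of active cells by $\Act$. The next lemma shows that the active cells suffice to control every function.

\begin{lem}\label{lem:active}
For all $u\in L^2(\Omega)$,
\begin{align}
\sum_K|K|\int\theta_K\,(u-\bar u_K)^2&\lesssim\Q(u),\label{eq:osc}\\
\|u\|^2&\lesssim\Q(u)+\sum_{K\in\Act}|K|\,\bar u_K^2 .\label{eq:hit}
\end{align}
\end{lem}
\begin{proof}
By \eqref{eq:th1}, the left side of \eqref{eq:osc} is at most
\[
\tfrac43\iint p(x,y)\,\big(u(y)-\Pi u(x)\big)^2\le\tfrac83\iint p(x,y)\,\big(u(y)-u(x)\big)^2+\tfrac83\|u-\Pi u\|^2 .
\]
Now use \eqref{eq:P} and Lemma~\ref{lem:Q}. Next, \eqref{eq:th3}, \eqref{eq:P} and \eqref{eq:osc} give
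\[
\tfrac12\|u\|^2\le\int(1-P1)u^2+\sum_K|K|\int\theta_Ku^2\le C\Q(u)+2\sum_K|K|\mu_K\bar u_K^2 .
\]
The inactive cells contribute at most $\frac14\|u\|^2$ to the last term. Absorbing this proves \eqref{eq:hit}.
\end{proof}

\subsection{The inactive cells}
We will attach each inactive cell to one active cell or to the boundary. A single attachment creates no new path for the flow. To choose the attachments, we use the following result.

\begin{thm}[Marcus, Spielman and Srivastava {\cite[Theorem 1.4]{MSS}}]\label{thm:mss}
Let $v_1,\dots,v_k$ be independent random vectors with finite support such that $\sum_i\mathbb Ev_iv_i^T\preceq I$ and $\mathbb E|v_i|^2\le\epsilon$ for all $i$. Then $\sum_iv_iv_i^T\preceq(1+\sqrt\epsilon)^2I$ with positive probability.
\end{thm}
In \cite{MSS} the sum of the expectations equals $I$. The form above follows by adding short deterministic vectors.

\begin{lem}\label{lem:rho}
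There is a map $\rho:\mathcal T^H\to\Act\cup\{0\}$, equal to the identity on $\Act$, such that each active cell has at most $C$ preimages and
\[
\sum_K|K|\,(c_K-c_{\rho(K)})^2\lesssim\Q(c)\qquad\text{for all }c\in V_H .
\]
\end{lem}
\begin{proof}
Let $\psi_1,\dots,\psi_N$ be a $\Q$-orthonormal basis of $V_H$. Put $z_K=H^{d/2}(\psi_j|_K)_j\in\mathbb R^N$ and $z_0=0$. For $c=\sum_j\xi_j\psi_j$ we have $\Q(c)=|\xi|^2$ and $H^{d/2}c_K=\xi\cdot z_K$. By Lemma~\ref{lem:Q},
\[
|z_K|^2=\sup_{c\in V_H\setminus\{0\}}\frac{(\chi_K,c)^2}{|K|\,\Q(c)}\lesssim1 .
\]
Let $e_S$, $S\in\Act$, be the unit vectors of $\mathbb R^{\Act}$, and let $e_0=0$. For $K\in\mathcal T^H$ and $S\in\Act\cup\{0\}$, set $v_{KS}=(z_K-z_S,\,e_S)$. Then $|v_{KS}|\lesssim1$. We claim that
\begin{equation}\label{eq:each}
\sum_K\min_S\,v_{KS}^TWv_{KS}\lesssim\tr W\qquad\text{for every }W\succeq0 .
\end{equation}

Let $W_1,W_2$ be the diagonal blocks of $W$, so that $W\preceq2(W_1\oplus W_2)$. Let $F$ be the vector-valued piecewise constant function with $F_K=H^{-d/2}W_1^{1/2}z_K$, and put $F_0=0$. The sum of $\Q$ over the components of $F$ equals $\tr W_1$. Define $c\in V_H$ by
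\[
c_K=\min_S\big(|F_K-F_S|^2+H^{-d}e_S^TW_2e_S\big)^{1/2}.
\]
The right side is a $1$-Lipschitz function of $F_K$, and it vanishes at the origin because $S=0$ is allowed. Thus $\Q(c)\le\tr W_1$ by \eqref{eq:Q}. For active $K$, the choice $S=K$ gives $|K|c_K^2\le e_K^TW_2e_K$. Hence \eqref{eq:hit} yields $\|c\|^2\lesssim\tr W$. The left side of \eqref{eq:each} is at most $2\|c\|^2$, which proves the claim.

We apply the minimax theorem to the expression $\sum_{K,S}q_{KS}v_{KS}^TWv_{KS}$, where $W\succeq0$ has trace one and each $(q_{KS})_S$ is a probability vector. By \eqref{eq:each}, there is a choice of $q$ with $\sum_{K,S}q_{KS}v_{KS}v_{KS}^T\preceq CI$. Theorem~\ref{thm:mss} then gives a map $\rho$ with $\sum_Kv_{K\rho(K)}v_{K\rho(K)}^T\preceq C'I$. The first diagonal block of this inequality is the asserted estimate, and the second bounds the number of preimages. Finally we reset $\rho(K)=K$ on $\Act$, which preserves both properties.
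\end{proof}

\subsection{The relaxed energy minimization}
Define $J:L^2(\Omega)\to V_H$ by
\[
(Ju)_K=\mu_{\rho(K)}^{-1}\int\theta_{\rho(K)}\,u\quad\text{if }\rho(K)\in\Act,\qquad (Ju)_K=0\quad\text{if }\rho(K)=0 .
\]
We compare $u$ successively with $\bar u_K$, $\bar u_{\rho(K)}$ and $(Ju)_K$, where $\bar u_0=0$. Lemma~\ref{lem:Q} bounds the first two differences, the second after Lemma~\ref{lem:rho} is applied to $\Pi u$. The third is bounded by Jensen's inequality, \eqref{eq:osc} and the bound on the number of preimages. This gives
\begin{equation}\label{eq:J}
\|Ju-u\|^2\lesssim\Q(u).
\end{equation}

On $V_H$ we introduce the penalty
\[
\R(r)=(r,Rr)=\tfrac12\sum_{K\in\Act}|K|\mu_K^2r_K^2+\sum_{K\notin\Act}|K|\,(r_K-r_{\rho(K)})^2 .
\]
The bounds on $\mu_K$ and on the number of preimages imply $\R(r)\simeq\|r\|^2$. We define the coarse operator $A_0$ by the relaxed minimization problem
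\begin{equation}\label{eq:A0}
\widehat\Q(u,c)=\Q(u)+\R(c-Ju),\qquad (c,A_0c)=\frac1{3\sigma}\min_{u\in L^2(\Omega)}\widehat\Q(u,c).
\end{equation}
The minimizer is unique and linear in $c$, and we denote it by $\Phi c$.

\begin{thm}\label{thm:dense}
The operator $A_0$ is a positive definite network operator, and
\begin{equation}\label{eq:dense}
\|A_0\|\lesssim\sigma^{-1},\qquad \tr A_0^{-1}\lesssim N\sigma,\qquad \|G-A_0^{-1}\Pi\|\lesssim\sqrt\sigma .
\end{equation}
Moreover, $\|\Phi\|\lesssim1$, $\|G-\Phi A_0^{-1}\Phi^*\|\lesssim\sigma$, and $0\le c\le1$ implies $0\le\Phi c\le1$.
\end{thm}
\begin{proof}
For active $K$,
\[
\mu_K\int\theta_K(u-c_K)^2=\tfrac12\iint\theta_K(y)\theta_K(y')\big(u(y)-u(y')\big)^2+\mu_K^2\big(c_K-(Ju)_K\big)^2 .
\]
For inactive $K$, we have $(c-Ju)_K-(c-Ju)_{\rho(K)}=c_K-c_{\rho(K)}$. Put
\[
p^\circ(y,y')=p^{(2)}(y,y')-\tfrac12\sum_{K\in\Act}|K|\theta_K(y)\theta_K(y').
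\]
Then \eqref{eq:Q} gives the exact identity
\begin{align*}
\widehat\Q(u,c)={}&\tfrac12\iint p^\circ(y,y')\big(u(y)-u(y')\big)^2+\int(1-P^21)u^2\\
&+\tfrac12\sum_{K\in\Act}|K|\mu_K\int\theta_K(u-c_K)^2+\sum_{K\notin\Act}|K|\,(c_K-c_{\rho(K)})^2 .
\end{align*}
By \eqref{eq:th2}, $p^\circ\ge0$. Therefore $\widehat\Q(g(u),g(c))\le\widehat\Q(u,c)$ for every contraction $g$, and Lemma~\ref{lem:markov} shows that $A_0$ is a network operator. If $0\le c\le1$, we take for $g$ the truncation to $[0,1]$, and uniqueness of the minimizer gives $0\le\Phi c\le1$.

Taking $u=0$ in \eqref{eq:A0} gives $\|A_0\|\lesssim\sigma^{-1}$. Since $Q$ and $R$ are boundedly invertible, $A_0$ is positive definite. For $h\in V_H$, we write $c=Ju+r$ and obtain
\[
(h,A_0^{-1}h)=\max_{u,r}\Big\{2(h,Ju+r)-\frac{\Q(u)+\R(r)}{3\sigma}\Big\}.
\]
Thus
\begin{equation}\label{eq:inv}
A_0^{-1}\Pi=JG_\sigma J^*+3\sigma R^{-1}\Pi ,
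\end{equation}
and the last term has norm $O(\sigma)$. By \eqref{eq:J}, we have $JG_\sigma^{1/2}=G_\sigma^{1/2}+Z$ with $\|Z\|\lesssim\sqrt\sigma$. Since $\|G_\sigma\|\lesssim1$, it follows that $\|JG_\sigma J^*-G_\sigma\|\lesssim\sqrt\sigma$. With Lemma~\ref{lem:Q}, this proves the last estimate in \eqref{eq:dense}. Lemma~\ref{lem:Q} also gives
\[
\|G_\sigma^{1/2}J^*\chi_K\|\le\|G_\sigma^{1/2}\chi_K\|+\|Z^*\chi_K\|\lesssim(\sigma|K|)^{1/2}.
\]
Summing \eqref{eq:inv} over the orthonormal basis $|K|^{-1/2}\chi_K$ proves the trace bound.

It remains to treat $\Phi$. The minimizing property gives
\begin{equation}\label{eq:orth}
\widehat\Q(u,c)=\widehat\Q(u-\Phi c,0)+3\sigma(c,A_0c),
\end{equation}
and \eqref{eq:J} gives $\|w\|^2\lesssim\Q(w)+\|Jw\|^2\lesssim\widehat\Q(w,0)$. Taking $u=0$ in \eqref{eq:orth}, we find $\|\Phi c\|^2\lesssim\R(c)\lesssim\|c\|^2$. Finally, $\Q(u)=\min_c\widehat\Q(u,c)$, so \eqref{eq:orth} with $w=u-\Phi c$ implies
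\[
(f,G_\sigma f)=\max_w\Big\{2(f,w)-\frac{\widehat\Q(w,0)}{3\sigma}\Big\}+(\Phi^*f,A_0^{-1}\Phi^*f).
\]
The maximum lies between $0$ and $C\sigma\|f\|^2$. Lemma~\ref{lem:Q} completes the proof.
\end{proof}

\section{Sparsification of the coarse operator}\label{sec:sparse}
In this section, we reduce the number of connections. The result holds for any sum of rank-one matrices. We have not optimized the constants.

\begin{thm}\label{thm:sparse}
Let $B_0=\sum_eb_eb_e^T$ be a finite sum that is positive definite on $\mathbb R^N$, and let $M\ge10^6N$ be an integer. There are weights $\omega_e\ge0$, at most $M$ of them nonzero, such that $B=\sum_e\omega_eb_eb_e^T$ satisfies $\frac12B_0\preceq B\preceq2B_0$ and
\[
\|B^{-1}-B_0^{-1}\|\le10^5\delta,\qquad \delta=\Big(\frac{\|B_0^{-1}\|\tr B_0^{-1}}{M}\Big)^{1/2}.
\]
\end{thm}
\begin{proof}
We start from $\omega_e=1$ and change one weight at a time. Let $k$ be the current number of nonzero weights. We also keep a parameter $\tau$, initially $0$. Put
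\[
Y=B_0^{1/2}B^{-1}B_0^{1/2},\qquad v_e=\sqrt{\omega_e}\,B_0^{1/2}B^{-1}b_e,\qquad \ell_e=\omega_eb_e^TB^{-1}b_e .
\]
Then $\sum_ev_ev_e^T=Y$ and $\sum_e\ell_e=N$.

Let $D_1=I/4$, $D_2=\delta B_0$ and $\gamma_i=\tr D_i^{-1}$. We have $\gamma_1=4N$ and $\gamma_2=(M\tr B_0^{-1}/\|B_0^{-1}\|)^{1/2}\le(MN)^{1/2}$, so $\gamma_i\le10^{-3}M$ for $i=1,2$. Define four matrices and a potential by
\[
S_{i,\pm}=D_i+5000\gamma_i\tau I\pm(Y-I),\qquad
\Psi=\sum_{i,\pm}\frac{\tr S_{i,\pm}^{-1}}{\gamma_i}+\frac M2\Big(\tau+2\sum_{j=M+1}^kj^{-2}\Big).
\]
We maintain the conditions $B\succ0$, $S_{i,\pm}\succ0$ and $\Psi\le5$, which hold at the start. They imply $\tau\le10/M$ and $\tr S_{i,\pm}^{-1}\le5\gamma_i$. The case $i=1$ then gives $\pm(Y-I)\preceq0.45\,I$, so that $\frac12I\preceq Y\preceq2I$.

Suppose that $k>M$. We increase $\tau$ by $k^{-2}$. This replaces each $S=S_{i,\pm}$ by $S'=S+5000\gamma_ik^{-2}I$, and
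\begin{equation}\label{eq:shift}
\tr S'^{-1}\le\tr S^{-1}-5000\gamma_ik^{-2}\tr S'^{-2}.
\end{equation}
For each of the four matrices, $\sum_ev_e^TS'^{-1}v_e\le10\gamma_i$ and $\sum_ev_e^TS'^{-2}v_e\le2\tr S'^{-2}$. Together with $\sum_e\ell_e=N$, these are nine sums of nonnegative terms. By Markov's inequality, there is an $e$ with $\omega_e>0$ such that $\ell_e\le10N/k\le10^{-5}$ and, for all four matrices,
\[
\alpha:=v_e^TS'^{-1}v_e\le\frac{100\gamma_i}k\le\frac1{10},\qquad \beta:=v_e^TS'^{-2}v_e\le\frac{20\tr S'^{-2}}k .
\]

We consider two alternatives. Either $\omega_e$ is set to zero, or it is multiplied by $1+(1-2\ell_e)^{-1}$. In both cases $B$ stays positive definite. By the Sherman--Morrison formula, $Y$ becomes $Y+sv_ev_e^T$ in the first case and $Y-sv_ev_e^T$ in the second, with the same $s=(1-\ell_e)^{-1}$. Since $s\alpha<1$, all four matrices stay positive definite. The average of $\tr(S'\pm sv_ev_e^T)^{-1}$ over the two alternatives is
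\[
\tr S'^{-1}+\frac{s^2\alpha\beta}{1-s^2\alpha^2}\le\tr S'^{-1}+2\alpha\beta\le\tr S'^{-1}+4000\gamma_ik^{-2}\tr S'^{-2}\le\tr S^{-1},
\]
where we used \eqref{eq:shift}. The average of the last term of $\Psi$ is unchanged, because $\tau$ grows by $k^{-2}$ and the sum loses the term $k^{-2}$ in exactly one alternative. Hence one of the alternatives does not increase $\Psi$, and we choose it.

The number $k$ never increases, so the increments of $\tau$ are bounded below. Since $\tau\le10/M$, the process ends with $k\le M$. The bounds on $Y$ give $\frac12B_0\preceq B\preceq2B_0$. Conjugating $S_{2,\pm}\succ0$ by $B_0^{-1/2}$, we obtain
\[
\pm(B^{-1}-B_0^{-1})\preceq\delta I+5\cdot10^4\,\frac{\gamma_2}M\,B_0^{-1}.
\]
Since $\gamma_2\|B_0^{-1}\|/M=\delta$, this completes the proof.
\end{proof}

We apply this theorem to $A_0$ in the orthonormal basis $|K|^{-1/2}\chi_K$, with one rank-one term for each connection. Nonnegative reweighting preserves the form \eqref{eq:network}. By \eqref{eq:dense}, we have $\|A_0^{-1}\|\lesssim1$ and $\tr A_0^{-1}\lesssim N\eH^2$. Thus for every $M\ge10^6N$ there is a positive definite network operator $A_H$ with at most $M$ connections and
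\begin{equation}\label{eq:AH}
\|A_H\|\lesssim\eH^{-2},\qquad \|A_H^{-1}-A_0^{-1}\|\lesssim\eH\sqrt{N/M}.
\end{equation}

\section{The fully explicit scheme}\label{sec:scheme}
\subsection{Stability and convergence}
Let $u$ solve \eqref{eq:model} with zero Dirichlet data and $u(0)=u_0$. Let $U(t)$ be the piecewise linear interpolant in time of the values $U^n$.

\begin{thm}\label{thm:main}
Let $\Omega$, $H$ and $\kappa\succeq I$ be as in Sec.~\ref{sec:model}, and let $\eH=H\sqrt{\log(1/H)}$. There are constants $c,C>0$, depending only on $d$, and a positive definite network operator $A_H$ on $V_H$ with at most $10^6N$ connections, such that
\begin{equation}\label{eq:main}
\|A_H\|\le C\eH^{-2},\qquad \|A^{-1}-A_H^{-1}\Pi\|\le C\eH .
\end{equation}
For every $0<\Delta t\le c\eH^2$, the explicit scheme \eqref{eq:scheme} with $B=A_H$ is monotone, and for all $n\ge1$,
\begin{align}
\|u(t_n)-U^n\|&\le C\eH\,t_n^{-1}\|u_0\|&&\text{if }f=0,\label{eq:init}\\
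\|u-U\|_{L^2(0,t_n;L^2(\Omega))}&\le C\eH\|f\|_{L^2(0,t_n;L^2(\Omega))}&&\text{if }u_0=0 .\label{eq:source}
\end{align}
\end{thm}
\begin{proof}
The bounds \eqref{eq:main} follow from \eqref{eq:dense} and \eqref{eq:AH} with $M=10^6N$. We choose $c$ so that $\Delta t\|A_H\|\le1$, which makes the scheme monotone. Put $G_H=A_H^{-1}\Pi$. The error estimates follow from \eqref{eq:main} by standard arguments \cite{Tho}, which we give in order to show that the constants do not involve $\kappa$.

Let $f=0$. On the rays $\arg z=\pm\pi/4$,
\[
(z-A)^{-1}-(z-A_H)^{-1}\Pi=-(I-zG_H)^{-1}(G-G_H)(I-zG)^{-1}.
\]
Since $G$ and $G_H$ are positive semidefinite, both outer factors have norm at most $\sqrt2$. Integrating against $e^{-tz}$ along the rays gives $\|e^{-tA}-e^{-tA_H}\Pi\|\lesssim\eH/t$. For $0\le x\le1$,
\[
|e^{-nx}-(1-x)^n|\le\tfrac12nx^2e^{-(n-1)x}\lesssim1/n .
\]
Hence $\|e^{-t_nA_H}-(I-\Delta tA_H)^n\|\lesssim\Delta t/t_n$. Since $\Delta t\lesssim\eH$, this proves \eqref{eq:init}.

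Now let $u_0=0$, and write $\|\cdot\|_n$ for the norm of $L^2(0,t_n;L^2(\Omega))$. Let $\bar f$ and $\bar U$ equal $f^j$ and $U^j$ on $(t_j,t_{j+1})$, so that $U'+A_H\bar U=\Pi\bar f$. On this interval,
\[
(A_H\bar U,U')=\frac{(A_HU^{j+1},U^{j+1})-(A_HU^j,U^j)}{2\Delta t}-\frac{\Delta t}2(A_HU',U').
\]
Testing the scheme with $U'$ and using $\Delta t\|A_H\|\le1$ therefore gives $\|U'\|_n\le2\|f\|_n$. It follows that $\|\bar U-U\|_n\le2\Delta t\|f\|_n$.

Put $F(t)=\int_0^t(f-\bar f)$. This function vanishes at every $t_j$, so $\|F\|_n\le\Delta t\|f\|_n$. Let $e=u-U-F$. From $u=G(f-u')$ and $\bar U=G_H(\bar f-U')$, we obtain
\[
Ge'+e=(G-G_H)(\bar f-U')+(\bar U-U)-F,\qquad e(0)=0 .
\]
Testing with $e$ and integrating in time shows that $\|e\|_n$ is at most the norm of the right side. Thus $\|u-U\|_n\le(3\|G-G_H\|+4\Delta t)\|f\|_n$, which proves \eqref{eq:source}.
\end{proof}

By linearity, \eqref{eq:init} and \eqref{eq:source} cover general data. We remark that the implicit matrix $I+\Delta tA_H$ has condition number at most $1+C\Delta t/\eH^2$. In the regime $\Delta t\sim H^2$ of \cite{WLL}, an implicit step for the upscaled model therefore needs no preconditioner. This statement concerns the upscaled model and not the fine-grid system studied there.

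The first-order rate can be improved by using the multiscale basis functions $\phi_K=\Phi\chi_K$. They are bounded functions, and in general they are not locally supported.

\begin{thm}\label{thm:second}
In the setting of Sec.~\ref{sec:model}, the functions $\phi_K$ satisfy $\phi_K\ge0$ and $\sum_K\phi_K\le1$. For every integer $M\ge10^6N$, there is a positive definite network operator $A_H$ with at most $M$ connections such that
\[
\|A^{-1}-\Phi A_H^{-1}\Phi^*\|\lesssim\eH^2+\eH\sqrt{N/M}.
\]
The operator $\Phi A_H^{-1}\Phi^*$ maps nonnegative sources to nonnegative functions.
\end{thm}
\begin{proof}
Combine Theorem~\ref{thm:dense} with \eqref{eq:AH}. The last statement holds because a positive definite M-matrix has a nonnegative inverse.
\end{proof}

\subsection{Lower bounds}
An invertible network operator has at least $N$ connections, so the count in Theorem~\ref{thm:main} has the optimal order. The next result shows that the rates $\eH$ and $\eH^2$ are optimal up to the logarithms, and that long connections are necessary.

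\begin{prop}\label{prop:lower}
Let $\Omega=(0,1)^d$, and let $1/H$ be an even integer.
\begin{enumerate}
\item For $\kappa=I$, every operator $G_H$ with range in $V_H$ satisfies $\|G-G_H\|\gtrsim H$. Every operator $G_H$ of rank at most $N$ satisfies $\|G-G_H\|\gtrsim H^2$.
\item Let $\kappa=\eta I$ for $x_1<1/2$ and $\kappa=I$ otherwise, where $\eta\ge1$. Let $B$ be a positive definite network operator that connects the center of each cell only to centers, or to the boundary, within distance $\varrho$. If the scheme \eqref{eq:scheme} is monotone, then
\[
\Delta t\lesssim\varrho^2\big(\|G-B^{-1}\Pi\|+\eta^{-1}\big).
\]
\end{enumerate}
\end{prop}
\begin{proof}
The eigenfunction $\psi=\prod_i\sin(\pi x_i)$ satisfies $\|\psi-\Pi\psi\|\gtrsim H$, and the $(N+1)$-st Dirichlet eigenvalue of the cube is $O(H^{-2})$. This proves the first part.

For the second part, let $v_K$ be the distance from the center of $K$ to $\partial\Omega$. Monotonicity gives $(v,Bv)\le\varrho^2/\Delta t$. Let $f$ be the characteristic function of $\{x_1<1/2\}$. Then
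\[
(f,B^{-1}f)\ge\frac{(f,v)^2}{(v,Bv)}\gtrsim\frac{\Delta t}{\varrho^2}.
\]
On the other hand, Friedrichs' inequality on that half of the cube gives $(f,Gf)\le\eta^{-1}$.
\end{proof}

In particular, for $\eta\ge1/\eH$, a monotone scheme with the accuracy and the time step of Theorem~\ref{thm:main} must contain connections of length at least $c\sqrt{\eH}$, which is much larger than $H$.

\section{Conclusion}
In this work, we showed that coarse simulation of high-contrast diffusion does not require an implicit component. For every bounded symmetric coefficient with $\kappa\succeq I$, and zero Dirichlet data on a union of cubes, there is a monotone explicit two-point scheme with linear cost per step and nearly first-order $L^2$ accuracy. Its constants depend only on the dimension. The global communication that partially explicit schemes and two-level preconditioners obtain from a coarse solve is supplied instead by a sparse set of long connections.

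We have not determined whether the logarithm in $\eH$ is necessary. The construction uses the fine-scale heat kernel and the existence result of Theorem~\ref{thm:mss}, and its constants are large. An efficient offline algorithm and its numerical study remain open.

\begin{thebibliography}{99}\small
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput., 41 (2012).
\bibitem{BDKY} I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin, Disorder, entropy and harmonic functions, Ann. Probab., 43 (2015).
\bibitem{BG} G. Bravo-Hermsdorff and L. M. Gunderson, A unifying framework for spectrum-preserving graph sparsification and coarsening, NeurIPS, 2019.
\bibitem{CEM} E. T. Chung, Y. Efendiev and W. T. Leung, Constraint energy minimizing generalized multiscale finite element method, Comput. Methods Appl. Mech. Engrg., 339 (2018).
\bibitem{CELV} E. T. Chung, Y. Efendiev, W. T. Leung and P. N. Vabishchevich, Contrast-independent partially explicit time discretizations for multiscale flow problems, J. Comput. Phys., 445 (2021).
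\bibitem{NLMC} E. T. Chung, Y. Efendiev, W. T. Leung, M. Vasilyeva and Y. Wang, Non-local multi-continua upscaling for flows in heterogeneous fractured media, J. Comput. Phys., 372 (2018).
\bibitem{CJLW} E. T. Chung, L. Jiang, M. Li and Y. Wang, Decoupling scales via localized subspace iteration and temporal splitting for multiscale parabolic equations, arXiv:2605.08634, 2026.
\bibitem{CNW} M. B. Cohen, J. Nelson and D. P. Woodruff, Optimal approximate matrix product in terms of stable rank, ICALP, 2016.
\bibitem{Dav} E. B. Davies, Heat Kernels and Spectral Theory, Cambridge University Press, 1989.
\bibitem{DDO} M. Desbrun, R. D. Donaldson and H. Owhadi, Discrete geometric structures in homogenization and inverse homogenization with application to EIT, preprint, 2009.
\bibitem{EGH} Y. Efendiev, J. Galvis and T. Y. Hou, Generalized multiscale finite element methods (GMsFEM), J. Comput. Phys., 251 (2013).
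\bibitem{FM} J. Fehrenbach and J.-M. Mirebeau, Sparse non-negative stencils for anisotropic diffusion, J. Math. Imaging Vision, 49 (2014).
\bibitem{HW} T. Y. Hou and X.-H. Wu, A multiscale finite element method for elliptic problems in composite materials and porous media, J. Comput. Phys., 134 (1997).
\bibitem{LW} W. T. Leung and Y. Wang, Multirate partially explicit scheme for multiscale flow problems, SIAM J. Sci. Comput., 44 (2022).
\bibitem{LS} H. Li and A. Schild, Spectral subspace sparsification, FOCS, 2018.
\bibitem{MP} A. M{\aa}lqvist and D. Peterseim, Localization of elliptic multiscale problems, Math. Comp., 83 (2014).
\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem, Ann. of Math., 182 (2015).
\bibitem{MW} T. S. Motzkin and W. Wasow, On the approximation of linear elliptic differential equations by difference equations with positive coefficients, J. Math. Physics, 31 (1953).
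\bibitem{Nash} J. Nash, Continuity of solutions of parabolic and elliptic equations, Amer. J. Math., 80 (1958).
\bibitem{Num} E. Nummelin, A splitting technique for Harris recurrent Markov chains, Z. Wahrsch. Verw. Gebiete, 43 (1978).
\bibitem{Tho} V. Thom\'ee, Galerkin Finite Element Methods for Parabolic Problems, 2nd ed., Springer, 2006.
\bibitem{WLL} Y. Wang, Y. Li and W. T. Leung, A two-level preconditioner based on dominant components for time-dependent multiscale high-contrast problem, arXiv:2608.27958, 2026.
\end{thebibliography}
\end{document}
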